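# Minimax Estimation of Contingent Exposure Effects in Monotone Models of Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** A contingent exposure effect is the average effect of changing the treatments in a unit's neighborhood while all other treatments stay at their realized values. We ask how precisely one experiment can estimate it when outcomes are determined in equilibrium. We assume that outcomes are bounded and monotone in treatments outside the neighborhood, with no limit on the strength or range of these spillovers. For every network and every contrast between two fixed local treatment patterns, we determine the minimax mean squared error over all designs and estimators up to a factor of order $\log^2 n$. It is the fraction of pairs of local counterfactuals that cannot be realized together, with a correction for hubs. The upper bound comes from a new design. It holds in finite samples, also covers random target patterns, and gives confidence intervals without a bounded-influence condition. The lower bound comes from a hidden global tipping point. For the effect of being the only treated unit in one's neighborhood, the risk is of order $\Delta/n$, up to a factor $\log(2\Delta)$, on every $\Delta$-regular network.

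## 1. Introduction

In an equilibrium model, a treatment can affect units at any distance from its recipient. One vaccination may prevent an outbreak, and one subsidy may move a population to a different equilibrium. A local exposure mapping is then misspecified, and the researcher cannot usually say by how much.

Menzel (2025) proposes estimands that keep a causal meaning in this setting. His *contingent average exposure effects* compare two interventions on the neighborhood of a unit, holding the rest of the realized assignment fixed. He shows that inverse probability weighting is unbiased for them. His consistency result also requires bounds on the weights, on dependence in the design, and on the average influence of one unit's assignment on other outcomes.

The last condition concerns the unknown equilibrium. His analysis also leaves open how precisely these effects can be estimated and which experiment should be run. We answer both questions for bounded outcomes under monotone comparative statics. For deterministic target patterns the answer is sharp up to logarithmic factors on every network.

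### 1.1 Contribution

A contingent effect averages many local counterfactuals. Two of them *conflict* if one treats a unit that the other leaves untreated. Let $\chi$ be the density of conflicts, and let $\chi^*\le\chi$ be the same quantity after optimally setting aside the counterfactuals with the most conflicts. Both are defined in Section 3.2 and can be computed before the experiment.

For bounded, monotone outcomes and any contrast between two fixed local patterns, we prove that the minimax risk $R$ satisfies
$$
\frac{c\,\chi^*}{\log^2(2n)}\ \le\ R\ \le\ 19\,\chi^*,
$$
where $c>0$ is a universal constant.

The upper bound allows each outcome to depend on every treatment, through discontinuous responses and switches between equilibria. It does not grow exponentially with neighborhood size. It extends to random target patterns and to spillovers of bounded variation.

The lower bound holds network by network. It shows that the conflict density sets the attainable precision even where a correctly specified exposure model would permit much more precise estimation.

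### Organization

Section 2 describes the model. Section 3 defines the estimands, the design and the estimator. Section 4 states the results. Appendices A and B prove the upper and lower bounds, and Appendix C derives rates for geometric and Erdős–Rényi networks.

### Literature

**Misspecification.** Exposure mappings are due to Manski (2013) and Aronow and Samii (2017). Sävje, Aronow and Hudgens (2021), Leung (2022) and Sävje (2024) estimate effects averaged over the design, under limits on the amount or range of unmodeled interference. The first of these papers also defines the assignment-conditional direct effect. The general contingent estimand is Menzel's. His conditions and ours are not nested: he studies a given design and derives a normal approximation, whereas we choose the design and bound its risk.

**Minimax design.** The closest results assume that there are no spillovers from outside the neighborhood. Kandiros, Pipis, Daskalakis and Harshaw (2024) introduce the conflict graph. They obtain variance $O(\lambda/n)$, where $\lambda$ is its largest eigenvalue. Our upper bound depends on the average degree of that graph and so is never of larger order, although we need bounded outcomes where they need second moments.

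Kandiros, Harshaw and Sävje (2026) add lower bounds; see also Karwa and Airoldi (2026). For their direct effect on $\Delta$-regular networks, they show that the risk ranges from $\sqrt\Delta/n$ to $\Delta/n$ depending on the network. They conjecture that sharper analyses are computationally hard. In our larger model the gap between the bounds is logarithmic on every network.

**Monotonicity and saturation.** Manski (2013) and Choi (2017) use monotonicity to bound effects under interference. Our design has a random tuning parameter similar to the saturation in Hudgens and Halloran (2008).

**Techniques.** The design uses heaps of pieces (Cartier and Foata, 1969; Viennot, 1986), which Abbes and Jugé (2018) also sample through pyramids. We control them with the witness trees of Moser and Tardos (2010). Identity (A.2) is of the type in Nguyen and Zessin (1979). The covariance formula (A.4) resembles the second-order Stein identity (Bellec and Zhang, 2021) and Menzel's calculation for direct effects. We bound it with the differentiation formula of Russo (1981). The random weights in the lower bound follow the idea of the isolation lemma (Mulmuley, Vazirani and Vazirani, 1987).

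## 2. Problem Description

### 2.1 The Equilibrium Model

There are $n$ units. An assignment $d\in\{0,1\}^n$ produces outcomes that solve a system $Y=h(d,Y)$. Together with an equilibrium selection rule, this defines potential outcomes $Y_i(d)$, which are fixed and unknown.

For each unit the researcher specifies a neighborhood $N_i\subset\{1,\dots,n\}$. It serves only to define the estimand. We write $Y_i(z,d_{-N_i})$ for the outcome when $N_i$ receives the pattern $z\in\{0,1\}^{N_i}$. Assignments are ordered coordinatewise.

**Assumption 2.1 (Bounded Variation).** Outcomes lie in $[0,1]$. There is a constant $K\ge1$ such that, for every $i$, every $z$ and every chain $d^0\le d^1\le\dots\le d^l$,
$$
\sum_{j=1}^{l}\big|Y_i(z,d^j_{-N_i})-Y_i(z,d^{j-1}_{-N_i})\big|\le K .
$$

The leading case is the *monotone class* $\mathcal M$. Here outcomes lie in $[0,1]$ and each function $Y_i(z,\cdot)$ is either nondecreasing or nonincreasing. The direction may be unknown and may vary with $(i,z)$. This class satisfies Assumption 2.1 with $K=1$. Dependence on $z$ is unrestricted.

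### 2.2 Network Experiment

A *procedure* draws one assignment $D$, possibly together with auxiliary random variables, from a distribution that does not depend on the potential outcomes. It then computes an estimate from these draws and $Y(D)$. Expectations are over the draws.

### 2.3 Running Examples

**Example 2.1 (Strategic Complements).** Let $h(d,\cdot)$ map $[0,1]^n$ to itself, with $h$ nondecreasing in both arguments. By Tarski (1955), the largest equilibrium is $\sup\{y:y\le h(d,y)\}$. This set grows with $d$, so the reduced form is in $\mathcal M$. The same holds for the smallest equilibrium, and when $h$ is nonincreasing in $d$. Continuity, stability and uniqueness are not needed. Menzel's patient-zero example, and his smoking example with the largest equilibrium selected, are both in $\mathcal M$.

**Example 2.2 (Aggregate State).** Let $Y_i(d)=\phi_i(d_{N_i},p(d))\in[0,1]$, where the scalar $p(d)$, such as a market price, is monotone in $d$. If each $\phi_i(z,\cdot)$ has total variation at most $K$, Assumption 2.1 holds even though outcomes need not be monotone.

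**Example 2.3 (Diffusion).** On a connected network, give unit $i$ a latent state $x_i\in\{0,1\}^n$. Let $x_{ij}$ be the maximum of $d_j1\{i=j\}$ and the values $x_{lj}$ at neighbors $l$ of $i$. The smallest equilibrium has $x_i=d$ for all $i$. Thus, if vector-valued latent states are allowed, every member of $\mathcal M$ can arise from nearest-neighbor diffusion.

## 3. Average Causal Effects

### 3.1 Contingent Average Exposure Effects

For each unit, fix two target distributions $\pi_{i1},\pi_{i0}$ on $\{0,1\}^{N_i}$. As in Menzel's normality theorem, they do not depend on the outside assignment. The contingent effect is
$$
\tau(D)=\frac1n\sum_{i=1}^n\sum_z\big(\pi_{i1}(z)-\pi_{i0}(z)\big)\,Y_i(z,D_{-N_i}).
$$
The targets are *deterministic* if, for every $i$, they are point masses at two distinct patterns. Three examples on an undirected network are:

- The *direct effect*, with $N_i=\{i\}$.
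- The *isolated direct effect*. Here $N_i$ consists of $i$ and its neighbors, and treating only $i$ is compared with treating none of $N_i$.
- The *all-or-none effect* on the ball $N_i=B_r(i)$ of radius $r$.

A *local experiment* is a pair $a=(i,z)$ whose coefficient $c_a=(\pi_{i1}(z)-\pi_{i0}(z))/n$ is nonzero. Let $\mathcal A$ be the set of local experiments, assumed nonempty. Give $a$ the mass $\nu_a=|c_a|$, so that $\nu(\mathcal A)\le2$.

Let $P_a$ and $Q_a$ be the subsets of $N_i$ on which $z$ equals one and zero. Let $d^a$ be the assignment obtained by writing $z$ over $d$ on $N_i$, and put $f_a(d)=Y_i(d^a)-\tfrac12$. Since the coefficients sum to zero,
$$
\tau(d)=\sum_{a\in\mathcal A}c_af_a(d). \tag{3.1}
$$

### 3.2 Conflicts

Two local experiments $a,b$ *conflict* if $P_a\cap Q_b$ or $Q_a\cap P_b$ is nonempty. Write $a\sim b$ if they conflict or $a=b$. For $S\subset\mathcal A$ define
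$$
\delta_a=\sum_{b\sim a}\nu_b,\qquad
\chi(S)=\sum_{a,b\in S:\ a\sim b}\nu_a\nu_b,\qquad
\chi=\chi(\mathcal A)=\sum_a\nu_a\delta_a .
$$
The *trimmed conflict density* is
$$
\chi^*=\min_{u\ge0}\Big\{\chi\big(\{a:\delta_a\le u\}\big)+\nu\big(\{a:\delta_a>u\}\big)^2\Big\}. \tag{3.2}
$$
We have $0<\chi^*\le\chi\le4$. With deterministic targets, $|\mathcal A|=2n$ and $\chi=2(1+\bar m)/n$, where $\bar m$ is the average number of conflicts of a local experiment.

### 3.3 Design and Estimation

To learn $f_a(D)$, the design must give $a$ a chance of being realized in every outside environment that the design itself creates. We achieve this by writing local experiments on top of one another.

Number the local experiments $1,\dots,|\mathcal A|$ so that $\delta_1\le\delta_2\le\cdots$.

**Definition 3.1 (Pyramid).** A pyramid with base $k$ is either empty or a finite sequence of nonempty *layers* $I_0=\{k\},I_1,I_2,\ldots\subset\{1,\dots,k\}$ with two properties. No two elements of a layer conflict. Every $x\in I_l$ with $l\ge1$ satisfies $x\sim y$ for some $y\in I_{l-1}$.

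An occurrence of an element in a layer is a *piece*. The weight of a pyramid $H$ with base $k$ is
$$
\rho_k(H)=\prod_{\text{pieces }x\text{ of }H}\frac{\nu_x}{4\delta_k},
$$
and the empty pyramid has weight one.

**Definition 3.2 (Heap Design).**

1. Draw a baseline assignment $D^0$ from any distribution.
2. Independently for each $k$, draw a pyramid $H_k$ with base $k$, with probability proportional to $\rho_k$.
3. Independently draw $\Theta$ uniformly from $[0,1]$. Given $\Theta$, mark the pieces independently as *full*, *up* or *down*, with probabilities $1/3$, $2\Theta/3$ and $2(1-\Theta)/3$.
4. Starting from $D^0$, go through $H_1,H_2,\dots$ layer by layer. An up piece $x$ writes ones on $P_x$, a down piece writes zeros on $Q_x$, and a full piece does both. The result is $D$.

Pieces that do not conflict commute, so the order within a layer is irrelevant. Lemma A.1 shows that step 2 is well defined and gives an exact sampler with expected running time polynomial in $|\mathcal A|$ and $n$.

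For each $a$, look through the pyramids $H_k$ with $k\ge a$ for the last layer that contains some $b\sim a$. Let $k(a)$ be the index of its pyramid, with $k(a)=a$ if there is no such layer. If that layer contains $a$ itself, call $a$ *uncovered* and call this occurrence its *top piece*. Define
$$
q_a=\frac{\nu_a}{4\delta_{k(a)}},\qquad
w_a=\frac{3}{q_a}\,1\{a\text{ is uncovered and its top piece is full}\}.
$$
The estimator is
$$
\hat\tau=\sum_{a=(i,z)\in\mathcal A}c_aw_a\big(Y_i(D)-\tfrac12\big). \tag{3.3}
$$
The *trimmed procedure* applies the same construction to the set $\{a:\delta_a\le u\}$ that attains (3.2), with degrees recomputed within that set. We write $\hat\tau^*$ for its estimate.

Up and down pieces supply no observations. As $\Theta$ rises they move the assignment upward, so the experiment is unlikely to stop next to a tipping point.

## 4. Statistical Properties

### 4.1 Preliminaries

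The minimax risk for given neighborhoods and targets is
$$
R=\inf_{\text{procedures}}\ \sup_{Y\in\mathcal M}\ \mathbb E\big(\tilde\tau-\tau(D)\big)^2,
$$
where $\tilde\tau$ is the procedure's estimate. The infimum covers all designs and all estimators. Below, $c$ and $C$ denote positive universal constants.

### 4.2 Main Results

**Theorem 4.1 (Finite-Sample Bound).** *Suppose Assumption 2.1 holds. For any neighborhoods, targets and baseline distribution, the heap design satisfies*
$$
\mathbb E[\hat\tau-\tau(D)]=0,\qquad \mathbb E(\hat\tau-\tau(D))^2\le19K\chi .
$$
*The trimmed procedure has mean squared error at most $19K\chi^*$.*

The proof is in Appendix A.

**Theorem 4.2 (Minimax Risk).** *Consider the monotone class $\mathcal M$ and arbitrary neighborhoods.*

*(a) For any targets,*
$$
\frac{c\,\chi^*}{\log(2|\mathcal A|)\,\log(8/\chi^*)}\le R\le19\chi^* .
$$

*(b) For deterministic targets,*
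$$
\frac{c\,\chi^*}{\log^2(2n)}\le R\le19\chi^*.
$$

*(c) Suppose the targets are deterministic and every local experiment conflicts with more than $m/2$ and at most $m$ others. Then*
$$
\frac{c\,m}{n\log(2m)}\le R\le\frac{76\,m}{n}.
$$

*The lower bounds hold even if every $Y_i(z,\cdot)$ is known to be nondecreasing.*

The proof is in Appendix B. It gives a quantitative form to Menzel's observation that a single experiment produces no variation in a global state. We construct a random monotone index of the assignment such that, whatever assignment is chosen, many local experiments would move the index. Outcomes switch when the index crosses a hidden threshold. All observed outcomes come from one side of that threshold, so they cannot reveal how close it is.

**Corollary 4.1 (Regular Networks).** *On every $\Delta$-regular network with $\Delta\ge1$, the isolated direct effect satisfies*
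$$
\frac{c\,\Delta}{n\log(2\Delta)}\le R\le\frac{C\Delta}{n}.
$$
*On every network with $m/2<|B_{2r}(i)|\le m$ for all $i$, the all-or-none effect of radius $r$ satisfies the bounds of Theorem 4.2(c).*

*Proof.* In the first case, the two local experiments of a unit have $2\Delta+1$ and $\Delta+1$ conflicts. In the second, each local experiment of unit $i$ has $|B_{2r}(i)|$ conflicts. ∎

Kandiros, Harshaw and Sävje (2026) construct $\Delta$-regular networks on which the isolated direct effect has risk of order $\sqrt\Delta/n$ when outside spillovers are absent. On those networks, allowing monotone spillovers raises the risk by a factor of at least order $\sqrt\Delta/\log(2\Delta)$. The worst case over $\Delta$-regular networks remains $O(\Delta/n)$.

### 4.3 Inference

**Corollary 4.2 (Confidence Intervals).** *Suppose Assumption 2.1 holds with known $K$, and use the trimmed procedure. For every $n$ and $\alpha\in(0,1)$, the interval*
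$$
\hat\tau^*\pm\sqrt{19K\chi^*/\alpha}
$$
*contains $\tau(D)$ with probability at least $1-\alpha$. For an all-or-none effect with every $Y_i(z,\cdot)$ nondecreasing, its lower endpoint is also a $1-\alpha$ lower confidence bound for the total effect $\frac1n\sum_i(Y_i(\mathbf 1)-Y_i(\mathbf 0))$.*

*Proof.* The first claim follows from Theorem 4.1 and Markov's inequality. For the second, $Y_i(\mathbf 1,D_{-N_i})\le Y_i(\mathbf 1)$ and $Y_i(\mathbf 0,D_{-N_i})\ge Y_i(\mathbf 0)$. Hence $\tau(D)$ is at most the total effect. ∎

## 5. Conclusion

With bounded outcomes and monotone spillovers, contingent exposure effects can be estimated without assuming that equilibrium interactions are weak or local. For deterministic targets, a count of conflicts determines the best attainable mean squared error on every network, up to logarithms.

Three questions remain open. We do not know whether the logarithms can be removed. For random targets, $\log|\mathcal A|$ can be as large as the neighborhood size, so the gap in Theorem 4.2(a) can be wide. Finally, the lower bounds concern mean squared error and use rare large errors. They do not show that the intervals in Corollary 4.2 have optimal length at a fixed confidence level.

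## Appendix A. Proof of Theorem 4.1

### A.1 Size of the Pyramids

Write $|H|$ for the number of pieces of $H$.

**Lemma A.1.** *The weights $\rho_k$ have a finite sum, and $\mathbb E|H_k|\le\nu_k/\delta_k$.*

*Proof.* Encode a nonempty pyramid as a rooted tree, by attaching each piece $x$ above the base to the smallest $y\sim x$ in the layer below. The layers are the generations of the tree, so the encoding is injective.

Put $r_x=\nu_x/(2\delta_k)$. Consider the branching process started at $k$ in which a node $y$ has each $x\le k$ with $x\sim y$ as a child, independently, with probability $r_x/(1+r_x)$. For $y\le k$ we have $\sum_{x\sim y}r_x=\delta_y/(2\delta_k)\le1/2$. The expected size of the tree is therefore at most 2, and
$$
\Pi_y:=\prod_{x\le k:\ x\sim y}(1+r_x)\le\sqrt e<2 .
$$
A given tree has probability $\prod_{\text{non-root }x}r_x\prod_{\text{nodes }y}\Pi_y^{-1}$.

Now run the following trial. With probability $1/(1+r_k)$, output the empty pyramid. Otherwise grow a tree. If it encodes a pyramid, output that pyramid with probability $\prod_y(\Pi_y/2)$. In all other cases the trial fails.

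The trial outputs each pyramid $H$ with probability $\rho_k(H)/(1+r_k)$, so the weights are summable. Comparing the size of the output with the size of the tree gives
$$
\sum_H|H|\,\rho_k(H)\le2r_k=\nu_k/\delta_k .
$$
The normalizing constant is at least one, which proves the bound. Each trial succeeds with probability at least $2/3$, and repeating until success samples $H_k$ exactly. ∎

If $k(a)=k>a$, then $a\sim x$ for some piece $x$ of $H_k$. The elements $a$ with this property have total mass at most $|H_k|\delta_k$. Hence
$$
\sum_a\nu_a\,\mathbb E\delta_{k(a)}\le\chi+\sum_k\delta_k^2\,\mathbb E|H_k|\le2\chi,
$$
and so
$$
\Lambda:=\sum_a\nu_a^2\,\mathbb E[1/q_a]\le8\chi. \tag{A.1}
$$

### A.2 Adding a Piece

Let $X$ consist of $D^0$, $\Theta$ and the marked pyramids. Define $Xa$ by adding a full piece $a$ as follows. If the layer that defines $k(a)$ exists, put $a$ in the next layer of the same pyramid, creating that layer if necessary. Otherwise $H_a$ is empty, and we replace it by the single layer $\{a\}$.

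**Lemma A.2.** *The following statements hold.*

*(i) $D(Xa)=D(X)^a$. If $w_a>0$, then $D=D^a$.*

*(ii) For every bounded function $\phi$,*
$$
\mathbb E[w_a(X)\phi(X)]=\mathbb E[\phi(Xa)]. \tag{A.2}
$$

*(iii) If $a\not\sim b$, then $q_b(Xa)=q_b(X)$ and $w_b(Xa)=w_b(X)$.*

*(iv) If $a$ and $b$ conflict, then $w_aw_b=0$.*

*Proof.* (i) The top piece of an uncovered element commutes with all other pieces in its own and later layers. It can therefore be applied last. The piece added in $Xa$ is such a piece.

(ii) The map $X\mapsto Xa$ is a bijection onto $\{w_a>0\}$, and its inverse deletes the top piece of $a$. To check this, note that no piece in the next layer is related to $a$ by $\sim$, so deletion leaves a pyramid. If the deleted piece was in layer $l\ge1$, then layer $l-1$ becomes the last layer containing some $b\sim a$. If it was in layer 0, then $H_a$ becomes empty. In both cases, adding $a$ restores the piece to its place.

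The map preserves $k(a)$, and hence $q_a$. Given $(D^0,\Theta)$, it multiplies the probability of a state by $q_a/3$. Summing over states gives (A.2).

(iii) The quantities $q_b$ and $w_b$ depend only on the positions and marks of pieces $x\sim b$. Adding $a$ does not change these.

(iv) If both were uncovered, their top pieces would lie in different layers. The later piece would then prevent the earlier one from being a top piece. ∎

### A.3 Bias and Variance

Write $f_a$ for $f_a(D)$ and put $u_a=(w_a-1)f_a$. By (3.1) and Lemma A.2(i),
$$
\hat\tau-\tau(D)=\sum_ac_au_a .
$$
Since $f_a(d^a)=f_a(d)$, identity (A.2) gives
$$
\mathbb E[u_a\phi(X)]=\mathbb E\big[f_a\,(\phi(Xa)-\phi(X))\big]. \tag{A.3}
$$
Taking $\phi=1$ proves unbiasedness. We split $\sum_{a,b}c_ac_b\mathbb E[u_au_b]$ into three parts.

**Diagonal terms.** By (A.2), $\mathbb Ew_a=1$ and $\mathbb Ew_a^2=3\,\mathbb E[1/q_a]$. Since $|f_a|\le1/2$, these terms contribute at most $\tfrac34\Lambda$.

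**Conflicting pairs.** By Lemma A.2(iv), $|u_au_b|\le\tfrac14(1+w_a+w_b)$. These terms contribute at most $\tfrac34\chi$.

**Remaining pairs.** Let $a\not\sim b$ and write $\nabla_bf_a(d)=f_a(d^b)-f_a(d)$. By (A.3) and Lemma A.2(iii),
$$
\mathbb E[u_au_b]=\mathbb E\big[(w_b-1)f_a\nabla_af_b\big].
$$
Writing $a$ and writing $b$ commute, so $\nabla_af_b(d^b)=\nabla_af_b(d)$. A second use of (A.2) gives
$$
\mathbb E[u_au_b]=\mathbb E\big[\nabla_bf_a\,\nabla_af_b\big]. \tag{A.4}
$$
For $x,y\in[0,1]$ and $t>0$ we have $xy\le\sqrt{xy}\le\frac12(tx+y/t)$. Apply this with $x=|\nabla_bf_a|$, $y=|\nabla_af_b|$ and $t=\nu_aq_b/(\nu_bq_a)$. By symmetry in $a$ and $b$, the remaining pairs contribute at most
$$
\sum_a\nu_a^2S_a,\qquad\text{where } S_a=\sum_{b\not\sim a}\mathbb E\Big[\frac{q_b}{q_a}\,|\nabla_bf_a|\Big]. \tag{A.5}
$$

### A.4 Bounding the Spillovers

Fix $a$. Let $V(d)$ be the largest variation of $f_a$ along an increasing chain that ends at $d$. Then $0\le V\le K$, and $|f_a(d')-f_a(d)|\le V(d')-V(d)$ whenever $d\le d'$.

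Let $d^{\uparrow b}$ and $d^{\downarrow b}$ be the results of applying an up piece and a down piece $b$ to $d$. Both $d$ and $d^b$ lie between them. Apply the triangle inequality once through $d^{\uparrow b}$ and once through $d^{\downarrow b}$, and average the two bounds. This gives
$$
|\nabla_bf_a(d)|\le V(d^{\uparrow b})-V(d^{\downarrow b}). \tag{A.6}
$$

For a piece $x$, let $J_x$ be the value of $V(D)$ when $x$ is marked up, minus its value when $x$ is marked down, with all other marks unchanged. Every writing operation preserves order, so $J_x\ge0$. Also, $J_x$ does not depend on the actual mark of $x$.

Let $T_b$ equal $J_x$ for the top piece $x$ of $b$ when $b$ is uncovered, and zero otherwise. Then $T_b(Xb)$ is the right side of (A.6) at $d=D(X)$. For $b\not\sim a$, adding $b$ changes neither $q_a$ nor $q_b$. Hence (A.2) gives
$$
\mathbb E\Big[\frac{q_b}{q_a}|\nabla_bf_a|\Big]\le\mathbb E\Big[w_b\frac{q_b}{q_a}T_b\Big]=\mathbb E\Big[\frac{T_b}{q_a}\Big].
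$$
The equality holds because the top piece is full with probability $1/3$, conditionally on everything else. Summing over $b$ yields
$$
S_a\le\mathbb E\Big[q_a^{-1}\sum_xJ_x\Big],
$$
where $x$ ranges over all pieces.

Condition on $D^0$ and the unmarked pyramids, which determine $q_a$. The marks are independent given $\Theta$, so differentiating their product law gives
$$
\frac{d}{d\theta}\,\mathbb E[V(D)\mid\Theta=\theta]=\frac23\,\mathbb E\Big[\sum_xJ_x\ \Big|\ \Theta=\theta\Big].
$$
The left side integrates to at most $K$ over $[0,1]$. Therefore $S_a\le\frac32K\,\mathbb E[1/q_a]$, and (A.5) is at most $\frac32K\Lambda$.

Adding the three parts and using (A.1),
$$
\mathbb E(\hat\tau-\tau(D))^2\le(6.75+12K)\chi\le19K\chi .
$$

The same proof applies to any subset $S\subset\mathcal A$, with estimand $\sum_{a\in S}c_af_a(D)$. The omitted terms of (3.1) total at most $\nu(S^c)/2$ in absolute value. By the triangle and Cauchy–Schwarz inequalities, the mean squared error for $\tau(D)$ is at most
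$$
\Big(\sqrt{(6.75+12K)\chi(S)}+\tfrac12\nu(S^c)\Big)^2\le(7+12K)\big(\chi(S)+\nu(S^c)^2\big).
$$
This proves the claim for the trimmed procedure. ∎

## Appendix B. Proof of Theorem 4.2

The upper bounds follow from Theorem 4.1. In part (c) we use $\chi\le2(m+1)/n\le4m/n$. It remains to prove the lower bounds.

### B.1 Hidden Tipping Points

**Lemma B.1.** *Let $G$ be a random monotone function on $\{0,1\}^n$ with $0\le G\le\bar G$, where $\bar G$ is a positive random variable. Fix $s>0$ and put*
$$
\mu(d)=\nu\{a:|G(d^a)-G(d)|\ge s\}.
$$
*If $\mathbb E\mu(d)\ge\mu_0$ for every $d$, then*
$$
R\ge\frac{s\mu_0^2}{192\,\mathbb E\bar G}.
$$

*Proof.* Replacing $G$ by $\bar G-G$ if necessary, assume that $G$ is nondecreasing. Independently of the procedure, draw $G$, a uniform sign $\sigma$, and a threshold $t$ uniform on $(0,\bar G]$. Let $g_t(d)=1\{G(d)\ge t\}$. For $g\in\{0,1,g_t\}$, consider the model
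$$
Y_i(d)=g(d)\,1\{\sigma c_{(i,d_{N_i})}>0\}.
$$
All three models are nondecreasing outside $N_i$.

At an assignment $d$, the model $g_t$ and the constant model $g\equiv g_t(d)$ produce identical data. Their estimands differ in absolute value by
$$
\zeta(d)=\nu\{a:\sigma c_a>0,\ g_t(d^a)\ne g_t(d)\},
$$
because all terms of the difference have the same sign. The squared errors under the three models therefore sum to at least $\zeta(d)^2/2$. It follows that $R\ge\frac16\min_d\mathbb E\zeta(d)^2$.

Split the elements counted by $\mu(d)$ according to the sign of $c_a$ and the sign of $G(d^a)-G(d)$. One of the four groups has mass at least $\mu(d)/4$. That whole group is counted by $\zeta(d)$ if $\sigma$ matches its sign and $t$ lies in the interval of length $s$ on the corresponding side of $G(d)$. Hence
$$
\mathbb E\zeta(d)^2\ge\frac{s}{32}\,\mathbb E\frac{\mu(d)^2}{\bar G}\ge\frac{s\mu_0^2}{32\,\mathbb E\bar G},
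$$
by the Cauchy–Schwarz inequality. ∎

### B.2 Construction of the Index

**Lemma B.2.** *Let $\emptyset\ne B\subset A\subset\mathcal A$ and $x>0$. Suppose every element of $A$ conflicts with mass at most $2x$ in $A$, and every element of $B$ conflicts with mass more than $x$ in $A$. Put $\beta=\nu(B)$ and $M=\lceil\beta/(72x)\rceil$. Then*
$$
R\ge\frac{c\,\beta^2}{M\,\big(2+\log^+(|B|/M)\big)} .
$$

*Proof.* Conflicts with $b$ occur on $P_b$ or on $Q_b$. After exchanging the roles of zero and one if necessary, there is a set $B'\subset B$ of mass at least $\beta/2$ such that, for every $b\in B'$, the set
$$
\Gamma_b=\{a\in A:Q_a\cap P_b\ne\emptyset\}
$$
has mass at least $x/2$. Let
$$
U(d)=\{b\in B':d=1\text{ on }P_b\}.
$$
This set grows with $d$. Moreover, $b\in U(d^b)$, and $b\notin U(d^a)$ for all $a\in\Gamma_b$.

Call $F\subset B'$ *admissible* if $|F|\le M$ and $\nu(\bigcup_{b\in F}\Gamma_b)\ge|F|x/4$. Draw independent standard exponential variables $\omega_b$ and set
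$$
G(d)=\max\Big\{\sum_{b\in F}(1+\omega_b):\ F\subset U(d)\text{ admissible}\Big\}.
$$
This function is nonnegative and nondecreasing. With $y=\log^+(|B|/M)$, it is bounded by
$$
\bar G=M(1+y)+\sum_{b\in B'}(\omega_b-y)^+,
$$
and $\mathbb E\bar G\le M(2+y)$.

Fix $d$. The maximizing set $F^*$ is almost surely unique. Condition on $F^*=F$ and put $Z=\bigcup_{b\in F}\Gamma_b$. We bound $\mu(d)$ for $s=1/4$ in two cases.

**Case 1: $|F|<M$.** Here $\nu(Z)\le2x(M-1)\le\beta/36$. Counting conflicts from the side of $Z$ gives
$$
\sum_{b\in B'}\nu_b\,\nu(\Gamma_b\cap Z)\le2x\,\nu(Z).
$$
So the elements with $\nu(\Gamma_b\cap Z)>x/4$ have mass at most $8\nu(Z)$. Remove them, and the elements of $Z$, from $B'$. Mass at least $\beta/2-9\nu(Z)\ge\beta/4$ remains.

For each remaining $b$ we have $\nu(\Gamma_b\setminus Z)\ge x/4$. Thus $b\notin F$ and $F\cup\{b\}$ is admissible. Since $b\notin Z$, writing $b$ removes no member of $F$ from $U$. Therefore $G(d^b)\ge G(d)+1$, and $\mu(d)\ge\beta/4$.

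**Case 2: $|F|=M$.** Here $\nu(Z)\ge Mx/4\ge\beta/288$. Take $a\in Z$, choose $b\in F$ with $a\in\Gamma_b$, and condition also on all weights other than $\omega_b$.

The event $F^*=F$ restricts $\omega_b$ only by a lower bound. By memorylessness, the conditional density of $\omega_b$ is at most one. On this event, $G(d)$ equals $\omega_b$ plus a constant. In contrast, $G(d^a)$ does not depend on $\omega_b$, because $b\notin U(d^a)$. Hence $|G(d^a)-G(d)|\ge1/4$ with conditional probability at least $1/2$. Summing over $a\in Z$ gives
$$
\mathbb E[\mu(d)\mid F^*=F]\ge\beta/576 .
$$

Lemma B.1 with $\mu_0=\beta/576$ completes the proof. ∎

Put $\ell=\log(2|\mathcal A|)$. The next lemma handles hubs, for which no upper bound on degrees is available.

**Lemma B.3.** *If $\epsilon>0$ and $\nu\{a:\delta_a\ge\epsilon\}\ge\epsilon$, then $R\ge c\,\epsilon^2/\ell$.*

*Proof.* The coefficients of each unit sum to zero, and distinct patterns for the same unit conflict. Thus $b$ conflicts with mass $\delta_b-\nu_b\ge\nu_b$, and this mass is at least $\delta_b/2$.

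Define $\Gamma_b$ as above with $A=\mathcal A$. After exchanging zero and one if necessary, there is a set $B'$ of mass at least $\epsilon/2$ on which $\nu(\Gamma_b)\ge\epsilon/4$. With $U(d)$ and $\omega_b$ as above, let
$$
G(d)=\max_{b\in U(d)}(1+\omega_b),
$$
where the empty maximum is zero. The bound $\bar G=\max_{b\in B'}(1+\omega_b)$ has expectation at most $C\ell$.

If $U(d)$ is empty, then $G(d^b)\ge G(d)+1$ for every $b\in B'$. Otherwise condition on the maximizing $b$. The argument of Case 2 shows that each $a\in\Gamma_b$ moves $G$ by at least $1/4$ with probability at least $1/2$. In both cases $\mathbb E\mu(d)\ge\epsilon/8$, and Lemma B.1 applies. ∎

**Lemma B.4.** *$R\ge\frac18\sum_a\nu_a^2$.*

*Proof.* Let $v_i$ be the sum of the positive coefficients of unit $i$. Draw independent fair bits $\xi_i^+,\xi_i^-$. Let $Y_i(d)$ equal $\xi_i^+$, $\xi_i^-$ or zero according to whether $c_{(i,d_{N_i})}$ is positive, negative or zero. Then $\tau=\sum_iv_i(\xi_i^+-\xi_i^-)$.

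Every assignment leaves at least one bit of each unit unobserved. The posterior variance of $\tau$ is therefore at least $\frac14\sum_iv_i^2\ge\frac18\sum_a\nu_a^2$. ∎

### B.3 Conclusion of the Proof

**Part (a).** Let $\epsilon$ be the largest number with $\nu\{a:\delta_a\ge\epsilon\}\ge\epsilon$. Then $0<\epsilon\le2$ and $\nu\{a:\delta_a>\epsilon\}\le\epsilon$. With $S=\{a:\delta_a\le\epsilon\}$, we obtain
$$
\chi^*\le\chi(S)+\epsilon^2 . \tag{B.1}
$$

Delete the elements of $S$ one at a time, always choosing one that conflicts with the largest remaining mass. Let $\gamma_b$ be that mass when $b$ is deleted. These values are nonincreasing in the order of deletion and are at most $\epsilon$. Each conflicting pair is counted at the deletion of its first member, so
$$
\chi(S)=\sum_{b\in S}\nu_b^2+2\sum_{b\in S}\nu_b\gamma_b . \tag{B.2}
$$

For $j\ge1$, define
$$
x_j=2^{-j}\epsilon,\qquad A_j=\{b\in S:\gamma_b\le2x_j\},\qquad B_j=\{b\in A_j:\gamma_b>x_j\},
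$$
and let $\beta_j=\nu(B_j)$. The set $A_j$ is what remains when the largest conflicting mass is first at most $2x_j$. Thus, whenever $B_j$ is nonempty, $(A_j,B_j,x_j)$ satisfies the hypotheses of Lemma B.2. That lemma gives $\min(\beta_j^2,\beta_jx_j)\le C\ell R$. Considering $\beta_j\ge x_j$ and $\beta_j<x_j$ separately,
$$
\beta_jx_j\le C\ell R+x_j^2 .
$$

For any integer $J\ge1$, we also have $\sum_{j>J}\beta_jx_j\le2^{1-J}$. Therefore
$$
2\sum_{b\in S}\nu_b\gamma_b\le4\sum_j\beta_jx_j\le CJ\ell R+\tfrac43\epsilon^2+2^{3-J}.
$$
Substitute this into (B.1) and (B.2), and apply Lemmas B.3 and B.4. The result is
$$
\chi^*\le CJ\ell R+2^{3-J}.
$$
Taking $J=\lceil\log_2(16/\chi^*)\rceil$ proves part (a).

**Part (b).** Here $|\mathcal A|=2n$ and $\nu_a=1/n$. Trimming $j$ elements in (3.2) gives a value of at least $(2n-j+j^2)/n^2\ge2/n$. So $\chi^*\ge2/n$, and both logarithms in part (a) are $O(\log(2n))$.

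**Part (c).** Apply Lemma B.2 with $A=B=\mathcal A$, $\beta=2$ and $x=m/(2n)$. The hypotheses imply $1\le m<4n$. Hence $M=\lceil n/(18m)\rceil\le5n/m$ and $|B|/M\le36m$, which gives the stated bound. ∎

## Appendix C. Rate Calculations

**Proposition C.1.** *Consider the class $\mathcal M$ on an undirected network, with $N_i\subset B_r(i)$.*

*(a) For any targets, $R\le76\,n^{-2}\sum_i|B_{2r}(i)|$.*

*(b) Suppose the targets treat the units of $N_i$ independently with probabilities $p_1\ne p_0$. Put $\kappa=|p_1-p_0|$ and $s_0=\min_i|N_i|$. If $s_0\ge16/\kappa^2$, then $R\ge\kappa s_0/(3072\,n)$.*

*Proof.* (a) Local experiments of units $i$ and $j$ can conflict only if $j\in B_{2r}(i)$. Each unit carries mass at most $2/n$, so $\chi\le4n^{-2}\sum_i|B_{2r}(i)|$. Now apply Theorem 4.1.

(b) Take $G(d)=\sum_jd_j$ and $\bar G=n$. For $t\in\{0,1\}$, let $W_{it}$ be the set of patterns whose number of ones is within $\kappa|N_i|/4$ of $p_t|N_i|$. These two sets are disjoint, and $\pi_{it}(W_{it})\ge3/4$ by Chebyshev's inequality. Each therefore has $\nu$-mass at least $1/(2n)$.

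For any $d$, the number of ones in $d_{N_i}$ is at least $\kappa|N_i|/2$ away from one of the two centers. Every pattern in the corresponding set moves $G$ by at least $\kappa s_0/4$. Apply Lemma B.1 with $s=\kappa s_0/4$ and $\mu_0=1/2$. ∎

**Geometric networks.** In Menzel's grid model with fixed dimension, fixed $r\ge1$ and link density $\eta_n$, balls of fixed radius have size of order $n\eta_n$. Part (a) gives $R=O(\eta_n)$ for all targets. Consistency over $\mathcal M$ thus requires only $\eta_n\to0$. His Proposition B.3 requires $n^{1/2}\eta_n\to0$ together with bounded influence. For fixed distinct Bernoulli targets on $N_i=B_r(i)$ and $n\eta_n\to\infty$, part (b) shows that $R$ has exact order $\eta_n$.

**Erdős–Rényi networks.** With link probability $\eta_n$, counting paths gives $\mathbb E|B_{2r}(i)|\le\sum_{j=0}^{2r}(n\eta_n)^j$. For fixed $r$ and $n\eta_n\ge1$, part (a) yields $R=O_P((n\eta_n)^{2r}/n)$ for all targets.
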